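\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\eps}{\epsilon}
\newcommand{\ud}{\,\mathrm{d}}

\begin{document}

\title{Variationally Mimetic Operator Networks Generalize\\ Without a Covering Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
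\maketitle

\begin{abstract}
A variationally mimetic operator network (VarMiON) approximates the map from the material coefficient, source and boundary flux of an elliptic PDE to its solution. The error estimate of Patel, Ray, Abdelmalik, Hughes and Oberai assumes that every test input is close to a training input. For inputs of finite smoothness this takes exponentially many samples. We show that variational structure can replace this assumption. For an arbitrary stable VarMiON, we bound the worst-case error in terms of the error on a training set of polynomial size and a defect which measures the failure of symmetry and of monotonicity in the coefficient. The defect can be made zero by the choice of architecture. For heat conduction, and a VarMiON that inverts a learned positive stiffness matrix, a fixed list of training conductivities suffices at every accuracy. In two dimensions the list has sixteen members. Every such network that fits the data is accurate for all continuous conductivities. For sufficiently smooth ones, its error is at most a constant multiple of its error on the list, and the resulting rate in the number of training solutions is optimal for this class of networks. We also show that Lipschitz continuity alone permits neither conclusion.
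\end{abstract}

\section{Introduction}

Operator networks, such as DeepONets \cite{lu} and neural operators \cite{kovachki}, are trained on finitely many solutions of a partial differential equation (PDE) and are then used to predict solutions for new data. In design and in inverse problems the new data are selected by an algorithm, and they need not resemble the training samples. These applications call for error bounds that hold uniformly over a class of inputs, and that apply to whichever network the training happens to return.

Patel, Ray, Abdelmalik, Hughes and Oberai \cite{patel} proved a bound of this kind for their variationally mimetic operator network (VarMiON). This network has the algebraic form of a Galerkin solution. It is linear in the source $f$ and the flux $\eta$, and the material coefficient $\theta$ enters through a matrix-valued branch. For a Lipschitz branch, their main theorem \cite[Section 4.6]{patel} bounds the generalization error by
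\begin{equation}\label{eq:old}
C\eps_h+C\eps_s+\sqrt{\eps_t}+\text{quadrature errors}.
\end{equation}
Here $\eps_h$ is the error of the solver that produced the labels and $\eps_t$ is the training loss. The covering error $\eps_s$ is the largest distance from a test input to the training set. If $\theta$ ranges over a ball in $C^s(\Omega)$, $\Omega\subset\R^d$, then the training set must contain $\exp(c\,\eps_s^{-d/s})$ different coefficients. Among later developments, the Petrov--Galerkin VarMiON \cite{charles} has an error estimate for a fixed coefficient, in terms of the error in its learned weighting functions. Neural Green's operators \cite{melchers} allow the coefficient to vary, and are observed numerically to generalize outside the training distribution.

An exponential cost is unavoidable for general Lipschitz operators \cite{klm}. The usual way around it is holomorphy; see the survey \cite{tour}. Herrmann, Schwab and Zech \cite{hsz} construct surrogates for holomorphic operators with algebraic worst-case rates. Adcock, Dexter and Moraga \cite{adm} obtain algebraic uniform rates in the number of samples, for all minimizers of the loss when the hidden layers are specially constructed, and for some minimizers when they are fully trainable. Nearly sharp Kolmogorov widths \cite{lizhang} and mean-square minimax rates \cite{hwz} are now also known. In the learning guarantees of this theory, the number of sampled coefficients tends to infinity as the error tends to zero. A separate line of work recovers the Green's operator of one fixed coefficient from few sources by dedicated algorithms \cite{bht,so}.

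Here we examine how much the variational structure itself says about coefficients that the network has never seen. Our main result is Theorem \ref{thm:main}. Together with the lower bounds of Theorem \ref{thm:lower}, it gives the following.
\begin{enumerate}
\item \emph{A training set of polynomial size for a general branch.} For every stable VarMiON, the covering assumption can be replaced by a bound on a defect $\eps_m$, which measures how far the network is from being symmetric and decreasing in $\theta$. The defect involves no labels, and it vanishes for a class of deep branches with sign constraints. On every H\"older ball of coefficients, the required number of samples drops from exponential to polynomial.
\item \emph{A fixed number of coefficients for an energy branch.} For heat conduction, suppose that the branch is the inverse of a stiffness matrix which is linear and positive in $\theta$ and is otherwise freely trainable. Then $\binom{d+4}{4}+1$ training conductivities suffice, whatever the accuracy, the number of sensors or the latent dimension. For $\theta\in H^s$, $s>8+d/2$, the estimate is linear in the remaining error sources and contains no covering term for $\theta$. With $J$ training solutions, fitted accurately enough, the worst-case error is $O(J^{-2/d})$ for the Dirichlet problem and $O(J^{-1/(d-1)})$ in the presence of flux data.
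\item \emph{Matching obstructions.} No better rate in $J$ holds for all energy networks that fit the data, even at the single coefficient $\theta=1$. Monotonicity alone does not allow a bounded number of training coefficients, and Lipschitz continuity alone requires exponentially many.
\end{enumerate}
To our knowledge, the second statement is the first guarantee that a trained operator network converges on an infinite-dimensional class of coefficients after seeing a bounded number of them.

The guiding idea comes from Korovkin's theorem, by which a positive linear operator that nearly reproduces $1,x,x^2$ nearly reproduces every continuous function; see \cite{altomare}, and \cite{priestley} for a noncommutative version. Those results concern approximation of the identity map. The map from a conductivity to its stiffness operator is not multiplicative, and only the inverse of that operator is observed, so a different argument is needed. Ours uses the dilation of a positive map \cite{stinespring} and the classical fact that a first-order differential operator has vanishing double commutators with multiplication operators. Monotonicity in the coefficient is an established tool in impedance tomography \cite{hu}, and fitting the matrices of a reduced model to data is the idea of operator inference \cite{pw}.

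Section \ref{sec:pde} describes the PDE and the solver, and Section \ref{sec:net} the networks and their training. Section \ref{sec:err} estimates the individual errors, combines them into the main theorem, and proves the lower bounds. Section \ref{sec:con} contains conclusions.

\section{PDE model and discretization}\label{sec:pde}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain. Its boundary is the disjoint union of a closed set $\Gamma_g$ of positive surface measure and a relatively open, possibly empty, set $\Gamma_\eta$. Fix $0<\theta_-<1<\theta_+$, and let $\cT$ be the set of all continuous $\theta:\Ob\to[\theta_-,\theta_+]$. For $\theta\in\cT$ we consider
\begin{equation}\label{eq:pde}
\begin{aligned}
-\nabla\cdot\big(b(x,\theta)\kappa\nabla u\big)+c(x,\theta)u&=f&&\text{in }\Omega,\\
b(x,\theta)\kappa\nabla u\cdot \mathbf n&=\eta&&\text{on }\Gamma_\eta,\\
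u&=0&&\text{on }\Gamma_g .
\end{aligned}
\end{equation}
The matrix field $\kappa$ is symmetric, Lipschitz and uniformly positive definite. The functions $b>0$ and $c\ge0$ are Lipschitz on $\Ob\times[\theta_-,\theta_+]$. Neither the architectures nor the training inputs below depend on $\kappa,b,c$. By \emph{heat conduction} we mean the case $b=\theta$, $c=0$. With $\kappa$ equal to the identity, this is the linear model problem of \cite{patel}.

We call $\ell=(f,\eta)$ the load, and measure it in
\[
Y=L^2(\Omega)\times L^2(\Gamma_\eta).
\]
The inner product of $Y$ is $(\cdot,\cdot)$, and $\|\cdot\|$ denotes both its norm and the associated operator norm. The symbol $\preceq$ denotes the order of quadratic forms. A function $v\in H^1(\Omega)$ is identified with $(v,v|_{\Gamma_\eta})\in Y$. We write $\|v\|_1$ for its $H^1$ norm and put $\|\ell\|_{-1}=\sup\{(\ell,v):\|v\|_1\le1\}$. The space $V=\{v\in H^1(\Omega):v|_{\Gamma_g}=0\}$ is dense in $Y$, since it contains the restrictions of $C_c^\infty(\R^d\setminus\Gamma_g)$.

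The weak solution $u=G(\theta)\ell\in V$ is defined by
\[
a(u,w;\theta):=\int_\Omega \big(b(x,\theta)\kappa\nabla u\cdot\nabla w+c(x,\theta)uw\big)\ud x=(\ell,w)\qquad\forall\,w\in V .
\]
The form is symmetric and uniformly coercive. Hence $G(\theta)$ is a nonnegative self-adjoint operator on $Y$, and
\begin{gather}
\|G(\theta)\ell\|_1\le C\|\ell\|_{-1}\le C\|\ell\|,\qquad
\|G(\theta)-G(\theta')\|\le C\|\theta-\theta'\|_{L^\infty},\label{eq:Gstab}\\
(G(\theta)\ell,\ell)=\max_{v\in V}\ \big\{2(\ell,v)-a(v,v;\theta)\big\}.\label{eq:dirichlet}
\end{gather}

\subsection{Numerical solution}\label{sec:fem}

The training loads form an orthonormal basis $\ell_1,\dots,\ell_N$ of a subspace $Y_N\subset Y$, with orthogonal projector $P_N$. We measure the resolution of this space by
\[
\eps_N=\sup_{\|v\|_1\le1}\|v-P_Nv\|^2 .
\]
Our standard choice consists of sources and fluxes that are constant on the intersections of $\Omega$ and $\Gamma_\eta$ with the cubes of uniform grids, of spacings $h_1$ and $h_2$ respectively. After extending $v$ to $H^1(\R^d)$, the scaled Poincar\'e and trace inequalities give $\eps_N\le C(h_1^2+h_2)$, where $h_2$ is absent if $\Gamma_\eta=\emptyset$. Taking $h_2^{d-1}=h_1^d$ yields
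\begin{equation}\label{eq:gamma}
\eps_N\le CN^{-\gamma},\qquad
\gamma=\begin{cases}2/d,&\Gamma_\eta=\emptyset,\\ 1/(d-1),&\Gamma_\eta\ne\emptyset .\end{cases}
\end{equation}

The training coefficients form a finite set $\cQ\subset\cT$. Labels are produced by a solver which is linear in the load, such as a finite element method.

\begin{assumption}\label{ass:solver}
For each $q\in\cQ$ the solver is a linear map $G^h(q):Y_N\to H^1(\Omega)\cap C(\Ob)$, and $\|G^h(q)\ell-G(q)\ell\|\le\eps_h\|\ell\|$ for all $\ell\in Y_N$.
\end{assumption}

\section{Variationally mimetic operator networks}\label{sec:net}

The network receives the vectors $\widehat\Theta,\widehat F\in\R^k$ of values of $\theta$ and $f$ at sensors $\hat x_1,\dots,\hat x_k\in\Omega$, and the vector $\widehat N\in\R^{k'}$ of values of $\eta$ at sensors on $\Gamma_\eta$. Its output, as defined in \cite{patel}, is
\begin{equation}\label{eq:net}
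\hat u(x)=\tau(x)^\top D(\widehat\Theta)\big(A\widehat F+\widetilde A\widehat N\big).
\end{equation}
The trainable components are the trunk $\tau=(\tau_1,\dots,\tau_p)^\top$, the nonlinear branch $D$ with values in $\R^{p\times p}$, and the matrices $A$ and $\widetilde A$.

Partition $\Omega$ and $\Gamma_\eta$ into cells of positive measure, each containing one sensor. Let $\cI$ denote piecewise constant interpolation, let $Y_k\subset Y$ be the space of piecewise constant loads, and let $P_k$ be the orthogonal projector onto $Y_k$. We suppose that $Y_N\subset Y_k$, and set
\[
\eps_k=\sup_{\|v\|_1\le1}\|v-P_kv\| .
\]
This number tends to zero as the sensor grid is refined. We can write $\hat u=U(\theta)\cI\ell$, where $U(\theta)$ is a linear map on $Y_k$.

\begin{assumption}\label{ass:stab}
The trunk functions belong to $H^1(\Omega)\cap C(\Ob)$, and there is a constant $C_S$ such that $\|U(\theta)\ell\|_1\le C_S\|\ell\|_{-1}$ for all $\theta\in\cT$ and $\ell\in Y_k$.
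\end{assumption}

This is the counterpart of the first estimate in \eqref{eq:Gstab}. For such a trunk it holds with some $C_S$ whenever $D$ is bounded. We do not assume that $D$ is Lipschitz. Throughout, $C$ denotes a constant that depends only on $\Omega,\Gamma_\eta,\kappa,b,c,\theta_\pm$ and $C_S$, and on a smoothness index $s$ where one occurs.

To compare the network with $G(\theta)$, we introduce the operators on $Y$
\[
\Gh(\theta)=P_kU(\theta)P_k,\qquad H(\theta)=\tfrac12\big(\Gh(\theta)+\Gh(\theta)^*\big).
\]

\begin{defn}[Mimetic defect]\label{def:defect}
The defect $\eps_m$ of a VarMiON is the smallest number such that
\[
\|\Gh(\theta)-H(\theta)\|\le\eps_m,\qquad H(\theta')\preceq H(\theta)+\eps_mI
\]
for all $\theta,\theta'\in\cT$ with $\theta\le\theta'$.
\end{defn}

We call the linear branches \emph{tied} to the trunk if $(A\widehat F+\widetilde A\widehat N)_i=(\cI\ell,\tau_i)$ for all $i$. This is the Galerkin load vector, also used in \cite{melchers}. In that case
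\begin{equation}\label{eq:tied}
\Gh(\theta)=TD(\widehat\Theta)T^*,\qquad T:\R^p\to Y,\quad Tz=P_k(z^\top\tau).
\end{equation}
Thus $\eps_m=0$ if, in addition, $D$ is symmetric and nonincreasing in each input. An example is $D=(\sum_j n_j(\widehat\Theta)z_jz_j^\top)^{-1}$, where the trainable vectors $z_j$ span $\R^p$ and the $n_j$ are positive outputs of a deep network with nonnegative weights and increasing activations. A linear stiffness gives the following class.

\begin{defn}[Energy VarMiON]\label{def:energy}
An energy VarMiON has tied linear branches, a trunk in $H^1(\Omega)\cap C(\Ob)$, and
\[
D(\widehat\Theta)=K(\theta)^{-1},\qquad K(\varphi)=\sum_{i=1}^k\varphi(\hat x_i)K_i .
\]
The $K_i\in\R^{p\times p}$ are trainable symmetric positive semidefinite matrices satisfying
\begin{equation}\label{eq:coercive}
\|z^\top\tau\|_1^2\le C_S\,\theta_-\,z^\top K(1)z\qquad\forall\,z\in\R^p ,
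\end{equation}
with $K(1)$ invertible.
\end{defn}

For such a network, $\|\hat u\|_1^2\le C_S(\ell,\hat u)$ when $\ell\in Y_k$. Hence Assumption \ref{ass:stab} holds, and $\eps_m=0$. No sparsity is imposed on $K_i$, and no relation is assumed between $K_i$ and the position of the $i$th sensor.

The training set consists of the $J=N|\cQ|$ pairs $(\ell_n,q)$ with $1\le n\le N$ and $q\in\cQ$. For each pair, the misfit and the loss are
\[
e_{n,q}=G^h(q)\ell_n-U(q)\ell_n,\qquad \Pi_{n,q}=\sum_{l=1}^Lw_l\,e_{n,q}(x_l)^2 ,
\]
where the output nodes $x_l$ and weights $w_l\ge0$ form a quadrature rule on $\Omega\cup\Gamma_\eta$.

\begin{assumption}\label{ass:train}
For every training pair, $\Pi_{n,q}\le\eps_t$ and $\|e_{n,q}\|^2\le\Pi_{n,q}+\eps_Q^2$.
\end{assumption}

These are the training and output quadrature hypotheses of \cite{patel}, except that the misfit is also sampled on $\Gamma_\eta$.

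\begin{remark}
The assumptions can be met. For heat conduction, take a conforming finite element basis as the trunk, and let $K_i$ be the stiffness matrix integrated over the $i$th sensor cell. This is an energy VarMiON whose constant $C_S$ is independent of the mesh. It coincides with the Galerkin solver that uses the coefficient $\cI\theta$, so $\eps_t=\eps_Q=0$ for the labels of that solver. The results below apply equally to every other network that fits the labels.
\end{remark}

\section{Error analysis}\label{sec:err}

For a load $\ell=(f,\eta)$ that is continuous or belongs to $Y_k$, the generalization error is
\[
\cE(f,\theta,\eta)=\|G(\theta)\ell-U(\theta)\cI\ell\| .
\]
It dominates the $L^2(\Omega)$ error considered in \cite{patel}. By \eqref{eq:Gstab},
\begin{equation}\label{eq:split}
\cE(f,\theta,\eta)\le\cE_*(\theta)\,\|\cI\ell\|+C\|\ell-\cI\ell\|_{-1},\qquad
\cE_*(\theta):=\sup_{\ell\in Y_k,\ \|\ell\|\le1}\|G(\theta)\ell-U(\theta)\ell\| .
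\end{equation}
The term $\|\ell-\cI\ell\|_{-1}$ is the error in sensing the load and does not involve the network. It therefore remains to bound $\cE_*(\theta)$. Assumption \ref{ass:stab} gives $\|(I-P_k)U(\theta)\ell\|\le C\eps_k\|\ell\|$, so that
\begin{equation}\label{eq:reduce}
\cE_*(\theta)\le\|H(\theta)-G(\theta)\|+\eps_m+C\eps_k .
\end{equation}
We first estimate $H-G$ on $\cQ$, and then transfer the estimate to all of $\cT$.

\subsection{Stability of the solution operator}

Solutions of \eqref{eq:pde} need not belong to $H^2(\Omega)$, so we work in a graph space. Put $a_\varphi(u,w)=\int_\Omega\varphi\,\kappa\nabla u\cdot\nabla w\ud x$. Let $\cD$ be the space of $u\in V$ for which there is a load $L_1u\in Y$ with $a_1(u,w)=(L_1u,w)$ for all $w\in V$. This load is unique. We set $\|u\|_\cD=\|L_1u\|$ and note that $\|u\|_1\le C\|u\|_\cD$. For Lipschitz $\theta$ we write $M_\theta=1+\|\nabla\theta\|_{L^\infty}$.

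\begin{lemma}\label{lem:graph}
Let $u\in\cD$ with $L_1u=(f,\eta)$, and let $\theta\in\cT$ be Lipschitz.
\begin{enumerate}
\item[(a)] For Lipschitz $\varphi$ there are unique loads $L_\varphi u$ and $\cL(\theta)u$ representing $a_\varphi(u,\cdot)$ and $a(u,\cdot\,;\theta)$ on $V$. They satisfy
$\|L_\varphi u\|\le C\|\varphi\|_{W^{1,\infty}}\|u\|_\cD$ and $\|\cL(\theta)u\|\le CM_\theta\|u\|_\cD$.
\item[(b)] For $\ell\in Y$ we have $G(\theta)\ell\in\cD$ and $\|G(\theta)\ell\|_\cD\le CM_\theta\|\ell\|$.
\item[(c)] For $\chi\in C^2(\R^d)$ we have $\chi u\in\cD$ and
\begin{equation}\label{eq:leibniz}
L_1(\chi u)=\big(\chi f-2\kappa\nabla\chi\cdot\nabla u-u\,\nabla\cdot(\kappa\nabla\chi),\ \ \chi\eta+u\,\kappa\nabla\chi\cdot\mathbf n\big).
\end{equation}
In particular, $\|\chi u\|_\cD\le C\|\chi\|_{C^2(\Ob)}\|u\|_\cD$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v,w\in V$ the product rule gives
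\[
a_\varphi(v,w)=a_1(v,\varphi w)-\int_\Omega(\kappa\nabla v\cdot\nabla\varphi)\,w\ud x .
\]
Hence $L_\varphi u=(\varphi f-\kappa\nabla u\cdot\nabla\varphi,\ \varphi\eta)$. With $\beta=b(\cdot,\theta)$ we have $\|\beta\|_{W^{1,\infty}}\le CM_\theta$ and $\cL(\theta)u=L_\beta u+(c(\cdot,\theta)u,0)$. This proves (a). For $v=G(\theta)\ell$, testing the weak form with $w/\beta$ gives
\[
a_1(v,w)=(\ell,w/\beta)+\int_\Omega\big(\kappa\nabla v\cdot\nabla\beta-c(x,\theta)v\big)\frac w\beta\ud x ,
\]
which proves (b). Finally, $a_1(\chi u,w)=a_\chi(u,w)+\int_\Omega u\,\kappa\nabla\chi\cdot\nabla w\ud x$. The field $u\kappa\nabla\chi$ is in $H^1$, and integration by parts gives \eqref{eq:leibniz}.
\end{proof}

Rough coefficients are handled by smoothing. Let $\omega_\theta(\lambda)=\sup\{|\theta(x)-\theta(y)|:x,y\in\Ob,\ |x-y|\le\lambda\}$. For a function $g(x)=\int e^{\mathrm i\xi\cdot x}\hat g(\xi)\ud\xi$ on $\R^d$, let $[g]_j=\int(1+|\xi|)^j|\hat g(\xi)|\ud\xi$.

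\begin{lemma}\label{lem:moll}
For $\theta\in\cT$ and $0<\lambda\le1$ there is $\theta_\lambda\in C_c^\infty(\R^d)$, whose restriction to $\Ob$ is in $\cT$, such that
\[
\|\theta-\theta_\lambda\|_{L^\infty(\Omega)}\le\omega_\theta(\lambda),\qquad
\|\partial^\alpha\theta_\lambda\|_{L^\infty(\R^d)}\le C_\alpha\lambda^{-|\alpha|},\qquad
[\theta_\lambda]_j\le C_j\lambda^{-j-d/2}.
\]
The constants depend only on their index, $\Omega$ and $\theta_+$.
\end{lemma}

\begin{proof}
Let $\pi$ be a measurable choice of nearest point in $\Ob$. Extend $\theta$ by $\theta\circ\pi$ within distance one of $\Omega$, and by zero elsewhere. Convolve with a standard nonnegative mollifier supported in the ball of radius $\lambda/2$. If $x\in\Ob$ and $|y-x|\le\lambda/2$, then $|\pi(y)-x|\le\lambda$. This gives the range condition and the first bound. The second follows by differentiating the mollifier. The third follows from the Cauchy--Schwarz inequality and Plancherel's theorem, because the extension is bounded in $L^2(\R^d)$ and the mollifier has $H^j$ norm at most $C_j\lambda^{-j-d/2}$.
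\end{proof}

\subsection{Training error}

We collect the error sources in
\begin{equation}\label{eq:eps}
\eps=\eps_h+\sqrt N\big(\sqrt{\eps_t}+\eps_Q\big)+\eps_N+\eps_k+\eps_m ,
\end{equation}
and define
\begin{equation}\label{eq:delta}
\delta=\eps_m+\max_{q\in\cQ}\|H(q)-G(q)\| .
\end{equation}

\begin{lemma}\label{lem:train}
Under Assumptions \ref{ass:solver}, \ref{ass:stab} and \ref{ass:train}, $\delta\le C\eps$.
\end{lemma}

\begin{proof}
Fix $q\in\cQ$ and put $E=H(q)-G(q)$. A unit vector $\ell=\sum_n\alpha_n\ell_n$ of $Y_N$ has $\sum_n|\alpha_n|\le\sqrt N$, so
\[
\|U(q)\ell-G(q)\ell\|\le\eps_h+\sqrt N\big(\sqrt{\eps_t}+\eps_Q\big).
\]
Since $\Gh(q)\ell-G(q)\ell=P_k\big(U(q)-G(q)\big)\ell-(I-P_k)G(q)\ell$, we obtain $\|EP_N\|\le C\eps$. As $E$ is self-adjoint, $\|P_NE\|\le C\eps$ as well.

Let $P^\perp=I-P_N$. By definition $\|P^\perp v\|\le\sqrt{\eps_N}\|v\|_1$, and by duality $\|P^\perp\ell\|_{-1}\le\sqrt{\eps_N}\|\ell\|$. Thus \eqref{eq:Gstab} gives $\|P^\perp G(q)P^\perp\|\le C\eps_N$. Because $P_k$ commutes with $P^\perp$, Assumption \ref{ass:stab} gives the same bound for $\Gh(q)$, and hence for $H(q)$. The result follows from $E=EP_N+P_NEP^\perp+P^\perp EP^\perp$.
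\end{proof}

\subsection{Local bracketing estimates}

A cover must match $\theta$ at all points at once. The following condition asks for a match near one point at a time, and only for an inequality elsewhere.

\begin{defn}
The set $\cQ$ \emph{brackets} $\theta\in\cT$ at radius $r$ with gap $\sigma$ if for every $x_0\in\Ob$ there are $q_-,q_+\in\cQ$ such that
\[
q_-\le\theta\le q_+\ \text{ on }\Ob,\qquad q_+-q_-\le\sigma\ \text{ on }\Ob\cap B(x_0,r).
\]
\end{defn}

\begin{lemma}\label{lem:bracket}
Suppose that $\cQ$ brackets $\theta$ at radius $r\le1$ with gap $\sigma$, that $M_\theta\le M$ and $M_q\le M$ for all $q\in\cQ$, and that $\delta\le1$. Then
\[
\|H(\theta)-G(\theta)\|\le Cr^{-d/2}\big(r^{-1}\sqrt\sigma+r^{-2}M^2\sqrt\delta\big).
\]
\end{lemma}

\begin{proof}
We may assume $\sigma\le\theta_+-\theta_-$. Fix $x_0$ and the corresponding $q_\pm$. Definition \ref{def:defect} and \eqref{eq:delta} give
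\[
G(q_+)-\delta I\preceq H(\theta)\preceq G(q_-)+\delta I .
\]
Hence the operators $Z=G(q_-)+\delta I-H(\theta)$ and $Z'=H(\theta)+\delta I$ satisfy
\begin{equation}\label{eq:ZZ}
0\preceq Z\preceq G(q_-)-G(q_+)+2\delta I,\qquad 0\preceq Z'\preceq G(q_-)+2\delta I .
\end{equation}
Both are nonnegative with norm at most $C$. Therefore $\|Zg\|^2\le C(Zg,g)$ for all $g\in Y$, and likewise for $Z'$.

Let $v\in\cD$ vanish outside $B(x_0,r)$, and put $g=\cL(q_-)v$ and $g'=\cL(\theta)v-g$. By Lemma \ref{lem:graph}(a), $\|g\|+\|g'\|\le CM\|v\|_\cD$. We have $G(q_-)g=v$ and $(g,v)=a(v,v;q_-)$. Using $v$ as a trial function in \eqref{eq:dirichlet} for $G(q_+)$, we find
\[
\big((G(q_-)-G(q_+))g,g\big)\le a(v,v;q_+)-a(v,v;q_-)\le C\sigma\|v\|_1^2 .
\]
Further, $|(g',w)|=|a(v,w;\theta)-a(v,w;q_-)|\le C\sigma\|v\|_1\|w\|_1$ for $w\in V$. By \eqref{eq:dirichlet} and coercivity, $(G(q_-)g',g')\le C\sigma^2\|v\|_1^2$. We insert these two bounds into \eqref{eq:ZZ} and use the identity
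\[
H(\theta)\cL(\theta)v-v=(\delta g-Zg)+(Z'g'-\delta g')
\]
to arrive at
\begin{equation}\label{eq:local}
\|H(\theta)\cL(\theta)v-v\|\le C\big(\sqrt\sigma\,\|v\|_1+M\sqrt\delta\,\|v\|_\cD\big).
\end{equation}

Now let $\|\ell\|=1$ and $u=G(\theta)\ell$. Take a smooth partition of unity $\{\chi_j\}$ on $\Ob$ with at most $Cr^{-d}$ members, supported in balls of radius $r$ centered in $\Ob$, with bounded overlap and $|\partial^\alpha\chi_j|\le Cr^{-|\alpha|}$ for $|\alpha|\le2$. Bounded overlap, the pointwise formula \eqref{eq:leibniz} and Lemma \ref{lem:graph}(b) give
\[
\sum_j\|\chi_ju\|_1^2\le Cr^{-2},\qquad \sum_j\|\chi_ju\|_\cD^2\le Cr^{-4}\|u\|_\cD^2\le Cr^{-4}M^2 .
\]
By linearity in the load, $H(\theta)\ell-u=\sum_j\big(H(\theta)\cL(\theta)(\chi_ju)-\chi_ju\big)$. Apply \eqref{eq:local} to each term, with its own pair $q_\pm$, and use the Cauchy--Schwarz inequality in $j$.
\end{proof}

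The summation costs a power of $r$, so the brackets must touch $\theta$ to high order. Polynomials of a fixed degree achieve this.

\begin{lemma}\label{lem:design}
Let $\nu=2d+(2d+6)\binom{3d+5}{d}$. For $0<\lambda\le1$ there is a set $\cQ_\lambda\subset\cT$, depending only on $\lambda$, $\Omega$ and $\theta_\pm$, with the following properties.
\begin{enumerate}
\item[(a)] $|\cQ_\lambda|\le C\lambda^{-\nu}$, and $M_q\le C/\lambda$ for all $q\in\cQ_\lambda$.
\item[(b)] Every $\theta\in\cT$ lies between two functions $\theta^\downarrow\le\theta\le\theta^\uparrow$ of $\cT$. Each of them differs from $\theta$ by at most $2\omega_\theta(\lambda)$, has Lipschitz constant at most $C/\lambda$, and is bracketed by $\cQ_\lambda$ at radius $\lambda^2$ with gap $C\lambda^{2d+6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $n=2d+6$ and $\operatorname{clip}(t)=\min\{\theta_+,\max\{\theta_-,t\}\}$. Let $g$ be either of the functions $\theta_\lambda\pm\omega_\theta(\lambda)$, and define $\theta^\uparrow$ and $\theta^\downarrow$ as $\operatorname{clip}(g)$ for the upper and lower sign. Lemma \ref{lem:moll} gives all of (b) except the bracketing. It also gives $|\partial^\alpha g|\le C_1\lambda^{-|\alpha|}$ on $\R^d$ for $|\alpha|\le n$, with $C_1$ independent of $\theta$ and $\lambda$.

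Choose a $\lambda^2$-net of $\Ob$ with at most $C\lambda^{-2d}$ points. For a net point $x_1$, put $y=(x-x_1)/\lambda$. Let $\mathcal P$ be the set of polynomials in $y$ of degree less than $n$ whose coefficients lie in $\lambda^n\mathbb Z\cap[-C_1,C_1]$. Rounding the Taylor coefficients of $g$ at $y=0$ toward zero gives $P\in\mathcal P$ such that
\begin{equation}\label{eq:taylor}
|g(x)-P(y)|\le C_2(\lambda^n+|y|^n)\qquad\forall\,x\in\R^d .
\end{equation}
Here we used $|y^\alpha|\le1+|y|^n$ for $|\alpha|<n$, and $C_2\ge1$ depends only on $C_1$ and $d$. Let $\cQ_\lambda$ consist of the functions
\[
\operatorname{clip}\big(P(y)\pm C_2(\lambda^n+|y|^n)\big)
\]
for all net points, all $P\in\mathcal P$ and both signs. There are $\binom{3d+5}{d}$ monomials of degree less than $n$, so $|\cQ_\lambda|\le C\lambda^{-\nu}$. The term $|y|^n$ dominates $P(y)$ for large $|y|$, uniformly over $\mathcal P$. Each of these functions is therefore constant for $|y|\ge C$, and has Lipschitz constant at most $C/\lambda$ in $x$.

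Given $x_0$, choose a net point within distance $\lambda^2$. By \eqref{eq:taylor}, the two functions associated with $P$ lie below and above $\operatorname{clip}(g)$. On $B(x_0,\lambda^2)$ we have $|y|\le2\lambda$, so they differ there by at most $C\lambda^n$.
\end{proof}

\subsection{Structural estimates for the energy VarMiON}\label{sec:struct}

In this subsection the PDE is heat conduction and the network is an energy VarMiON. Thus $H=\Gh$, $\eps_m=0$ and $\cL(\theta)=L_\theta$.

Let $m=\binom{d+4}{4}$. Let $\varphi_1,\dots,\varphi_{m-1}$ be the nonconstant monomials of degree at most four, and put $\varphi_m=-\sum_{j<m}\varphi_j$. Define
\begin{equation}\label{eq:Qstar}
\cQ_*=\{q_0,q_1,\dots,q_m\},\qquad q_0=1,\qquad q_j=1+t_*\varphi_j\quad(1\le j\le m),
\end{equation}
where $t_*=t_*(\Omega,\theta_\pm)>0$ is fixed so that $\cQ_*\subset\cT$. This set has $16$ members for $d=2$ and $36$ for $d=3$. The functions $q_1,\dots,q_m$ have average $q_0$ and form a basis of the polynomials of degree at most four. We take $\cQ=\cQ_*$ in \eqref{eq:delta}.

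To each $u\in\cD$ we associate the latent vector that the network computes for the coefficient $1$ and the load $L_1u$, namely $Ru=K(1)^{-1}T^*L_1u$. By \eqref{eq:tied},
\begin{equation}\label{eq:TR}
\|TRu-u\|=\|(\Gh(1)-G(1))L_1u\|\le\delta\|u\|_\cD .
\end{equation}
As in the analysis of nonconforming finite elements \cite[Chapter 10]{bs}, we introduce consistency errors. For Lipschitz $\varphi$ and $u,v\in\cD$, let
\[
B_\varphi(u,v)=(Rv)^\top K(\varphi)Ru-a_\varphi(u,v),\qquad
\rho_\varphi(u)=K(\varphi)Ru-T^*L_\varphi u .
\]
Both are linear in $\varphi$, and $\rho_1=0$. We measure residuals in the norm $|\rho|_*=|K(1)^{-1/2}\rho|$.

\begin{lemma}\label{lem:quartic}
Let $\theta\in\cT$ be Lipschitz, $u\in\cD$ and $\ell=L_\theta u$. Then
\begin{equation}\label{eq:identity}
\big((\Gh(\theta)-G(\theta))\ell,\ell\big)
=\rho_\theta(u)^\top K(\theta)^{-1}\rho_\theta(u)-B_\theta(u,u)+2(\ell,TRu-u).
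\end{equation}
Moreover, for every polynomial $\varphi$ of degree at most four and all $u,v\in\cD$,
\begin{equation}\label{eq:quartic}
|B_\varphi(u,v)|\le C\delta\,\|\varphi\|_{L^\infty(\Omega)}\|u\|_\cD\|v\|_\cD,\qquad
|\rho_\varphi(u)|_*\le C\sqrt\delta\,\|\varphi\|_{L^\infty(\Omega)}\|u\|_\cD .
\end{equation}
\end{lemma}

\begin{proof}
Expanding the first term on the right of \eqref{eq:identity} gives
\[
(Ru)^\top K(\theta)Ru-2(\ell,TRu)+(\Gh(\theta)\ell,\ell).
\]
Since $(G(\theta)\ell,\ell)=(\ell,u)=a_\theta(u,u)$, the identity follows.

Let $\|u\|_\cD=1$ and $S_j=\rho_{q_j}(u)^\top K(q_j)^{-1}\rho_{q_j}(u)\ge0$. Apply \eqref{eq:identity} with $\theta=q_j$. By \eqref{eq:delta}, \eqref{eq:TR} and Lemma \ref{lem:graph}(a),
\[
|S_j-B_{q_j}(u,u)|\le C\delta,\qquad 0\le j\le m .
\]
As $S_0=0$, we have $|B_1(u,u)|\le C\delta$. Since $q_1+\dots+q_m=m$, linearity gives
\[
\sum_{j=1}^mS_j\le mB_1(u,u)+C\delta\le C\delta .
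\]
Each $S_j$ is nonnegative, so $S_j\le C\delta$, and then $|B_{q_j}(u,u)|\le C\delta$. From $K(q_j)\preceq\theta_+K(1)$ we get $|\rho_{q_j}(u)|_*^2\le\theta_+S_j$. Polarization of the symmetric form $B_{q_j}$ now proves \eqref{eq:quartic} for $\varphi=q_j$. The general case follows by expansion in the basis $q_1,\dots,q_m$.
\end{proof}

The next lemma is the central step. It extends \eqref{eq:quartic} from quartic polynomials to all plane waves, with no loss in the power of $\delta$. We complexify all spaces, and take inner products and the forms $a_\varphi,B_\varphi$ to be conjugate linear in the second argument. The estimates \eqref{eq:quartic} persist with larger constants.

\begin{lemma}\label{lem:wave}
Let $\varphi(x)=e^{\mathrm i\xi\cdot x}$ with $\xi\in\R^d$. Then, for all $u,v\in\cD$,
\[
|B_\varphi(u,v)|\le C\delta\,(1+|\xi|)^8\|u\|_\cD\|v\|_\cD,\qquad
|\rho_\varphi(u)|_*\le C\sqrt\delta\,(1+|\xi|)^4\|u\|_\cD .
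\]
\end{lemma}

\begin{proof}
Write $\xi\cdot x=tX(x)$, where $X(x)=\mathbf e\cdot x$ for a unit vector $\mathbf e$. All constants below are uniform in $\mathbf e$.

\emph{Step 1: the double commutator is small.} Define $\Lambda:\mathbb C^p\to(\mathbb C^p)^k$ by $\Lambda z=(K_i^{1/2}z)_{i=1}^k$. A function $\psi$ acts on $(\mathbb C^p)^k$ by multiplying the $i$th block by $\psi(\hat x_i)$, and on $L^2(\Omega;\mathbb C^d)$ by pointwise multiplication. On both spaces $X$ is self-adjoint and $e^{\mathrm itX}$ is unitary. With $Wu=\Lambda Ru$ and $W^\circ u=\kappa^{1/2}\nabla u$, we have
\begin{equation}\label{eq:dilation}
B_\psi(u,v)=\langle\psi Wu,Wv\rangle-\langle\psi W^\circ u,W^\circ v\rangle,\qquad
z^*\rho_\psi(u)=\langle\psi Wu,\Lambda z\rangle-(L_\psi u,Tz).
\end{equation}
Define $W_0=W$ and $W_{j+1}u=W_j(Xu)-XW_ju$, so that
\[
W_1u=W(Xu)-XWu,\qquad W_2u=W(X^2u)-2XW(Xu)+X^2Wu .
\]
Define $W_j^\circ$ from $W^\circ$ in the same way. The product rule gives $W_1^\circ u=u\,\kappa^{1/2}\mathbf e$ and $W_2^\circ=0$. For $j\le2$, therefore,
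\[
\langle W_2u,W_jv\rangle=\langle W_2u,W_jv\rangle-\langle W_2^\circ u,W_j^\circ v\rangle
=\sum_{i=0}^2\sum_{l=0}^j(-1)^{i+l}\binom2i\binom jlB_{X^{i+l}}\big(X^{2-i}u,X^{j-l}v\big).
\]
Only polynomials of degree at most four occur. By \eqref{eq:quartic} and Lemma \ref{lem:graph}(c),
\begin{equation}\label{eq:comm}
|\langle W_2u,W_jv\rangle|\le C\delta\|u\|_\cD\|v\|_\cD\quad(j=0,1,2),\qquad
|W_2u|\le C\sqrt\delta\,\|u\|_\cD .
\end{equation}

\emph{Step 2: an expansion for plane waves.} For real $t$ put $u_t=e^{\mathrm itX}u$. By Lemma \ref{lem:graph}(c), the map $t\mapsto u_t$ is smooth into $\cD$, and $\|u_t\|_\cD\le C(1+|t|)^2\|u\|_\cD$. The function $F(t)=e^{-\mathrm itX}Wu_t$ satisfies
\[
F'(t)=\mathrm i\,e^{-\mathrm itX}W_1u_t,\qquad F''(t)=-e^{-\mathrm itX}W_2u_t .
\]
Multiplying Taylor's formula $F(0)=F(t)-tF'(t)+\int_0^tsF''(s)\ud s$ by $e^{\mathrm itX}$ gives
\begin{equation}\label{eq:expand}
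e^{\mathrm itX}Wu=(W-\mathrm itW_1)u_t-E_tu,\qquad
E_tu=\int_0^ts\,e^{\mathrm i(t-s)X}W_2u_s\ud s .
\end{equation}
By \eqref{eq:comm},
\begin{equation}\label{eq:rem}
|E_tu|\le C\sqrt\delta\,(1+|t|)^4\|u\|_\cD .
\end{equation}
For $W^\circ$ the same expansion holds with no remainder:
\begin{equation}\label{eq:exact}
e^{\mathrm itX}W^\circ u=W^\circ u_t-\mathrm itW^\circ(Xu_t)+\mathrm itXW^\circ u_t .
\end{equation}

\emph{Step 3: the residual.} Pairing \eqref{eq:exact} with $W^\circ w$ for $w\in V$ shows that
$L_\varphi u=L_1u_t-\mathrm itL_1(Xu_t)+\mathrm itL_Xu_t$. Together with \eqref{eq:dilation}, \eqref{eq:expand} and $\rho_1=0$, this gives
\[
z^*\rho_\varphi(u)=\mathrm it\,z^*\rho_X(u_t)-\langle E_tu,\Lambda z\rangle .
\]
Since $|\rho|_*=\sup\{|z^*\rho|:|\Lambda z|\le1\}$, the estimate for $\rho_\varphi$ follows from \eqref{eq:quartic} and \eqref{eq:rem}.

\emph{Step 4: the form.} A direct use of \eqref{eq:rem} would bound $B_\varphi$ only by a multiple of $\sqrt\delta$, so we expand in both arguments. Apply \eqref{eq:expand} to $v$. For $w\in\cD$ and real $t'$, the estimates \eqref{eq:comm} and \eqref{eq:rem} give
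\begin{equation}\label{eq:second}
\begin{aligned}
|\langle W_2w,e^{\mathrm it'X}Wv\rangle|
&\le|\langle W_2w,(W-\mathrm it'W_1)v_{t'}\rangle|+|W_2w|\,|E_{t'}v|\\
&\le C\delta\,(1+|t'|)^4\|w\|_\cD\|v\|_\cD .
\end{aligned}
\end{equation}
Next, \eqref{eq:dilation}, \eqref{eq:expand} and \eqref{eq:exact} yield
\[
B_\varphi(u,v)=B_1(u_t,v)-\mathrm itB_1(Xu_t,v)+\mathrm itB_X(u_t,v)
-\int_0^ts\,\big\langle W_2u_s,e^{\mathrm i(s-t)X}Wv\big\rangle\ud s .
\]
Let $\|u\|_\cD=\|v\|_\cD=1$. By \eqref{eq:quartic}, the first three terms are at most $C\delta(1+|t|)^3$ in absolute value. By \eqref{eq:second}, the integral is at most
\[
C\delta\,(1+|t|)^4\int_0^{|t|}s(1+s)^2\ud s\le C\delta\,(1+|t|)^8 .\qedhere
\]
\end{proof}

\subsection{Generalization error}

We now assemble the preceding estimates. Recall that \eqref{eq:split} converts a bound on $\cE_*(\theta)$ into a bound on $\cE(f,\theta,\eta)$ for every load.

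\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:solver}, \ref{ass:stab} and \ref{ass:train} hold, and let $\eps$ be given by \eqref{eq:eps}.
\begin{enumerate}
\item[(i)] Consider problem \eqref{eq:pde} and an arbitrary VarMiON trained with $\cQ=\cQ_\lambda$, $0<\lambda\le1$. This set has at most $C\lambda^{-\nu}$ members, and for every $\theta\in\cT$,
\begin{equation}\label{eq:main1}
\cE_*(\theta)\le C\big(\omega_\theta(\lambda)+\lambda+\lambda^{-d-6}\sqrt\eps\,\big).
\end{equation}
\item[(ii)] Consider heat conduction and an energy VarMiON trained with the $\binom{d+4}{4}+1$ conductivities of $\cQ_*$. Then $\eps_m=0$, and for $s>8+d/2$ and every $\theta\in\cT\cap H^s(\Omega)$,
\begin{equation}\label{eq:main2}
\cE_*(\theta)\le C\big(1+\|\theta\|_{H^s}\big)^4\Big(\eps_h+\sqrt N\big(\sqrt{\eps_t}+\eps_Q\big)+\eps_N+\eps_k\Big).
\end{equation}
The same network satisfies, for every $\theta\in\cT$,
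\begin{equation}\label{eq:main3}
\cE_*(\theta)\le C\inf_{0<\lambda\le1}\big(\omega_\theta(\lambda)+\lambda^{-d-10}\eps\big).
\end{equation}
\end{enumerate}
The constants depend on the network only through $C_S$. In particular, they are independent of $p$, $k$, $k'$, $L$ and $N$.
\end{theorem}

\begin{proof}
By \eqref{eq:reduce} and Lemma \ref{lem:train}, it suffices to bound $\|H(\theta)-G(\theta)\|$ in terms of $\delta$.

(i) Stability gives $\cE_*(\theta)\le C$, so we may assume that $\eps\le1$ and $\delta\le1$. Take $\theta^\downarrow,\theta^\uparrow$ from Lemma \ref{lem:design}. Apply Lemma \ref{lem:bracket} to each of them, with $r=\lambda^2$, $\sigma=C\lambda^{2d+6}$ and $M=C/\lambda$. At both coefficients,
\[
\|H-G\|\le C\lambda^{-d}\big(\lambda^{-2}\lambda^{d+3}+\lambda^{-6}\sqrt\delta\big)=C\big(\lambda+\lambda^{-d-6}\sqrt\delta\big).
\]
By Definition \ref{def:defect}, $H(\theta^\uparrow)-\eps_mI\preceq H(\theta)\preceq H(\theta^\downarrow)+\eps_mI$. By \eqref{eq:Gstab}, both $G(\theta^\uparrow)$ and $G(\theta^\downarrow)$ are within $C\omega_\theta(\lambda)$ of $G(\theta)$. This bounds the self-adjoint operator $H(\theta)-G(\theta)$ from both sides and proves \eqref{eq:main1}.

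(ii) Suppose first that $\theta\in\cT$ is the restriction of a function $g$ with $[g]_8<\infty$. The Fourier integral of $g$ converges in $C^1(\Ob)$, and $B_\varphi(u,u)$ and $\rho_\varphi(u)$ are continuous and linear in $\varphi\in C^1(\Ob)$. Integrating Lemma \ref{lem:wave} gives
\[
|B_\theta(u,u)|\le C\delta\,[g]_8\|u\|_\cD^2,\qquad |\rho_\theta(u)|_*^2\le C\delta\,[g]_4^2\|u\|_\cD^2 .
\]
Given $\ell\in Y$, use \eqref{eq:identity} with $u=G(\theta)\ell$. We have $\|u\|_\cD\le CM_\theta\|\ell\|$ by Lemma \ref{lem:graph}(b), and $K(\theta)^{-1}\preceq\theta_-^{-1}K(1)^{-1}$. The last term of \eqref{eq:identity} is bounded by \eqref{eq:TR}. Since $\Gh(\theta)-G(\theta)$ is self-adjoint, we conclude that
\begin{equation}\label{eq:transfer}
\|\Gh(\theta)-G(\theta)\|\le CM_\theta^2\big(1+[g]_8+[g]_4^2\big)\max_{q\in\cQ_*}\|\Gh(q)-G(q)\| .
\end{equation}
If $\theta\in H^s(\Omega)$ with $s>8+d/2$, let $g$ be a Sobolev extension. The Cauchy--Schwarz inequality gives $[g]_8\le C\|\theta\|_{H^s}$, and $M_\theta\le1+[g]_8$. This proves \eqref{eq:main2}.

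For general $\theta\in\cT$, apply \eqref{eq:transfer} with $g=\theta_\lambda$. By Lemma \ref{lem:moll}, the right side is at most $C\lambda^{-d-10}\delta$. It remains to replace $\theta_\lambda$ by $\theta$. Write
\[
\Gh(\theta)=T_1\,\overline K(\theta)^{-1}T_1^*,\qquad T_1=TK(1)^{-1/2},\qquad \overline K(\theta)=K(1)^{-1/2}K(\theta)K(1)^{-1/2}.
\]
Positivity of the $K_i$ implies that $\overline K\succeq\theta_-I$ on $\cT$, and that $\overline K(\theta)-\overline K(\theta_\lambda)$ has spectral norm at most $\omega_\theta(\lambda)$. Also $\|T_1\|^2=\|\Gh(1)\|\le C$. Hence $\|\Gh(\theta)-\Gh(\theta_\lambda)\|\le C\omega_\theta(\lambda)$. The same bound holds for $G$ by \eqref{eq:Gstab}, and \eqref{eq:main3} follows.
\end{proof}

\begin{corollary}\label{cor:rates}
Use the training loads of \eqref{eq:gamma}. For $0<\alpha\le1$, let $\mathcal H_\alpha$ be the set of $\theta\in\cT$ with $\omega_\theta(\lambda)\le\lambda^\alpha$ for all $\lambda>0$.
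\begin{enumerate}
\item[(i)] In the setting of Theorem \ref{thm:main}(i), let $0<t\le1$ and $\mu=2+(2d+12)/\alpha$. There is a training set of size $J\le Ct^{-\nu/\alpha-\mu/\gamma}$ such that $\cE_*\le Ct$ on $\mathcal H_\alpha$ whenever $\eps-\eps_N\le t^\mu$.
\item[(ii)] In the setting of Theorem \ref{thm:main}(ii), suppose that $\eps-\eps_N\le N^{-\gamma}$. Then
\[
\cE_*(\theta)\le C(1+\|\theta\|_{H^s})^4J^{-\gamma}\ \text{ on }\cT\cap H^s(\Omega),\qquad
\cE_*(\theta)\le CJ^{-\gamma\alpha/(\alpha+d+10)}\ \text{ on }\mathcal H_\alpha .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $\lambda=t^{1/\alpha}$ and $N$ of order $t^{-\mu/\gamma}$ in \eqref{eq:main1}. For (ii), $J=(m+1)N$, so $\eps\le CJ^{-\gamma}$. Apply \eqref{eq:main2}, and \eqref{eq:main3} with $\lambda=J^{-\gamma/(\alpha+d+10)}$.
\end{proof}

Several comments help to compare these results with \eqref{eq:old}.
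\begin{itemize}
\item No term measures the distance from the test input to the training set, and $\cT$ is not compact. For smooth conductivities, \eqref{eq:main2} does not even contain a term for the error in sensing $\theta$. Accuracy on $\cQ_*$ already controls it.
\item The two properties in Definition \ref{def:defect} hold for $G$ when $b$ and $c$ are nondecreasing in $\theta$, by \eqref{eq:dirichlet}. In that case, if $\|\Gh-G\|\le t$ at two coefficients $\theta\le\theta'$, the network violates these properties at that pair by at most $2t$. Thus any network has them approximately wherever it is accurate.
\item The training error carries a factor $\sqrt N$ that is absent from \eqref{eq:old}, because we train on a basis of loads and not on a cover. The proof of Lemma \ref{lem:train} shows that $\sqrt N(\sqrt{\eps_t}+\eps_Q)$ may be replaced by $\max_q\|(U(q)-G^h(q))P_N\|$. This is a singular value determined by the training solutions.
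\item The training inputs are designed and are not drawn at random. As in \cite{patel}, the theorem is conditional on the loss that the optimizer attains. The exponent $\nu$ is large, so part (i) is mainly of theoretical interest. We do not claim that $\nu$, the threshold $8+d/2$ or the exponents for rough coefficients are sharp.
\end{itemize}

\subsection{Lower bounds}

We finish by showing that structure is needed in both parts of Theorem \ref{thm:main}, and that the rate $J^{-\gamma}$ cannot be improved. Consider heat conduction and an arbitrary training set of $J\ge1$ triples $(f,\theta,\eta)$, whose coefficients form a set $\cQ\subset\cT$. Call two networks \emph{indistinguishable} if they return the same function on each training triple. They then have the same loss and the same output quadrature error. For $s>0$, let $\cT_s=\{\theta\in\cT:\|\theta-1\|_{C^s(\Ob)}\le1\}$. Part (a) below adapts the classical entropy argument \cite{kt,klm} to the VarMiON.

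\begin{theorem}\label{thm:lower}
There are $c_1,t_0>0$, depending only on the PDE and $s$, such that the following holds for $0<t\le t_0$. Suppose that $\eps_k\le t$ and that $\|\theta-\cI\theta\|_{L^2(\Omega)}\le t$ on $\cT_s$. Let a VarMiON satisfying Assumption \ref{ass:stab} be given.
\begin{enumerate}
\item[(a)] If $|\cQ|\le\exp(c_1t^{-d/s})$, there is an indistinguishable VarMiON with $\sup_{\cT_s}\cE_*>t$. Its constant $C_S$, and the norm $\sup\|D\|+\operatorname{Lip}(D)$ for the metric $\|\cI(\theta-\theta')\|_{L^2(\Omega)}$, exceed those of the given network by at most a fixed factor.
\item[(b)] If $|\cQ|\le c_1/t$, there is an indistinguishable VarMiON with $\sup_{\cT_s}\cE_*>t$, whose $C_S$ and $\eps_m$ are no larger.
\item[(c)] If $J\le c_1t^{-1/\gamma}$ and the network is an energy VarMiON, there is an indistinguishable energy VarMiON with the same $C_S$ and with $\cE_*(1)>t$.
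\end{enumerate}
Here, as in Theorem \ref{thm:main}(i), the branch $D$ in (a) and (b) may be any matrix-valued function of the sensor values.
\end{theorem}

\begin{proof}
We have $G(\theta)\succeq G(1)/\theta_+$ and $\|G(\theta)(I-P_k)\|\le C\eps_k$. For small $t_0$, there is therefore a constant $c_0>0$ with $\|G(\theta)P_k\|\ge c_0+t$ on $\cT$.

(a) We may assume that the given network has $\cE_*\le t$ on $\cT_s$, so that $\|U(\theta)P_k\|\ge c_0$ there. Replace $D$ by $(1+\Delta)D$, where
\[
\Delta(\theta)=\min_{q\in\cQ}\|\cI(\theta-q)\|_{L^2(\Omega)} .
\]
This function is bounded, is $1$-Lipschitz, depends only on sensor values, and vanishes on $\cQ$.

Place $n\asymp h^{-d}$ disjoint smooth bumps of width $h$ in $\Omega$, with height a small fixed multiple of $h^s$, and add them to $1$ with arbitrary signs. The resulting functions belong to $\cT_s$. By the Varshamov--Gilbert bound \cite[Lemma 2.9]{tsybakov}, for $n\ge8$ there are at least $2^{n/8}$ sign vectors that pairwise differ in at least $n/8$ places. The corresponding functions are separated in $L^2$ by a fixed multiple of $h^s$. Choose $h^s$ to be a large enough multiple of $t$ that the separation exceeds $2(1+2/c_0)t$. If $c_1$ is small, there are more than $|\cQ|$ such functions. One of them, $\theta$, is then farther than $(1+2/c_0)t$ from every $\cI q$. Hence $\Delta(\theta)>2t/c_0$, and the modified network has $\cE_*(\theta)\ge c_0\Delta(\theta)-t>t$.

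(b) Let $\Psi(\theta)\in\cT$ be the pointwise maximum of the constant $\theta_-$ and of those $q\in\cQ$ that satisfy $q\le\theta$ at all sensors. Replace $U(\theta)$ by $U(\Psi(\theta))$. The map $\Psi$ is nondecreasing, depends only on sensor values, and preserves the sensor values of each $q\in\cQ$. The new network is thus indistinguishable from the old one, and neither $C_S$ nor $\eps_m$ increases.

As a constant coefficient increases from $1$ to $\min\{2,\theta_+\}$, its image under $\Psi$ changes at most $|\cQ|$ times. So there are two constants $\beta,\beta'\in\cT_s$ with $\Psi(\beta)=\Psi(\beta')$ and $|1/\beta-1/\beta'|\ge c_2/|\cQ|$, where $c_2>0$ depends only on $\theta_+$. Since $G(\beta)=G(1)/\beta$, the error at one of them is at least $c_0c_2/(2|\cQ|)$. This exceeds $t$ for small $c_1$.

(c) Let the columns of a matrix $Z$ be a basis of a nonzero subspace of $\R^p$, of dimension at most $J$, that contains the latent vectors computed on the training set. Replace $\tau$ by $Z^\top\tau$ and $K_i$ by $Z^\top K_iZ$, keeping the linear branches tied. Condition \eqref{eq:coercive} is inherited. Each training latent vector solves the projected linear system, so the training outputs are unchanged. All outputs now lie in a subspace $Y'\subset Y$ of dimension at most $J$.

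Choose $J+1$ smooth bumps in $V$ with disjoint supports of width $h$. If $\Gamma_\eta=\emptyset$, place them in the interior, with $h\asymp J^{-1/d}$. Each then has $\|v\|^2/a_1(v,v)\gtrsim h^2$. Otherwise, center them on a fixed patch compactly contained in $\Gamma_\eta$, with $h\asymp J^{-1/(d-1)}$. Each then has $\|v\|^2/a_1(v,v)\gtrsim h^{d-1}/h^{d-2}=h$. In both cases $a_1(v,v)\le CJ^\gamma\|v\|^2$ on their span.

This span contains a vector $v$ with $\|v\|=1$ that is orthogonal to $Y'$. Testing \eqref{eq:dirichlet} with multiples of $v$ gives $(G(1)v,v)\ge1/a_1(v,v)$. For the new network and the load $P_kv$, we obtain
\[
\cE_*(1)\ge(G(1)P_kv,v)\ge C^{-1}J^{-\gamma}-C\eps_k ,
\]
with constants that depend only on the PDE. This exceeds $t$ for small $c_1$.
\end{proof}

\begin{remark}
Part (c) concerns guarantees for all energy networks that fit the data, which is the type of statement made in \eqref{eq:old} and in Theorem \ref{thm:main}. It does not conflict with the algorithms of \cite{bht,so}, which use fewer loads for a fixed coefficient by imposing low-rank or sparse structure on the reconstruction.
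\end{remark}

\section{Conclusions}\label{sec:con}

We have shown that, for self-adjoint elliptic problems, the covering assumption in the error analysis of the VarMiON can be replaced by properties of the variational formulation. A Lipschitz branch needs exponentially many training coefficients. A symmetric monotone branch needs polynomially many. For heat conduction, a branch that inverts a positive linear stiffness matrix needs a number that depends only on the spatial dimension. In this last case, learning the solution operator on a ball of smooth conductivities takes, up to a constant factor, no more solutions than the same class of networks needs for a single conductivity.

Several questions remain open. One is the least smoothness of $\theta$ for which a linear estimate such as \eqref{eq:transfer} holds. Another is whether a bounded number of samples from a Gaussian random field can replace the polynomials in $\cQ_*$. Finally, both of our arguments use the order of quadratic forms, so problems with advection and the nonlinear architectures of \cite{patel} will require further ideas.

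\begin{thebibliography}{99}

\bibitem{adm} B.~Adcock, N.~Dexter, and S.~Moraga. Optimal deep learning of holomorphic operators between Banach spaces. arXiv:2406.13928, 2024.

\bibitem{altomare} F.~Altomare. Korovkin-type theorems and approximation by positive linear operators. arXiv:1009.2601, 2010.

\bibitem{bht} N.~Boull\'e, D.~Halikias, and A.~Townsend. Elliptic PDE learning is provably data-efficient. arXiv:2302.12888, 2023.

\bibitem{bs} S.~C. Brenner and L.~R. Scott. \emph{The Mathematical Theory of Finite Element Methods}. Springer, third edition, 2008.

\bibitem{tour} S.~Brugiapaglia, N.~R. Franco, and N.~H. Nelsen. A short tour of operator learning theory: Convergence rates, statistical limits, and open questions. arXiv:2603.00819, 2026.

\bibitem{charles} P.~Charles, D.~Ray, Y.~Yu, J.~Prins, H.~Melchers, M.~R.~A. Abdelmalik, J.~Cochran, A.~A. Oberai, T.~J.~R. Hughes, and M.~G. Larson. An optimal Petrov--Galerkin framework for operator networks. arXiv:2503.04024, 2025.

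\bibitem{hu} B.~Harrach and M.~Ullrich. Monotonicity-based shape reconstruction in electrical impedance tomography. \emph{SIAM J. Math. Anal.}, 45:3382--3403, 2013.

\bibitem{hsz} L.~Herrmann, C.~Schwab, and J.~Zech. Neural and spectral operator surrogates: unified construction and expression rate bounds. arXiv:2207.04950, 2022.

\bibitem{hwz} L.~D. Hoang, S.~Wang, and J.~Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295, 2026.

\bibitem{kt} A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14(2):3--86, 1959.

\bibitem{klm} N.~B. Kovachki, S.~Lanthaler, and H.~Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992, 2024.

\bibitem{kovachki} N.~Kovachki, Z.~Li, B.~Liu, K.~Azizzadenesheli, K.~Bhattacharya, A.~Stuart, and A.~Anandkumar. Neural operator: Learning maps between function spaces with applications to PDEs. \emph{J. Mach. Learn. Res.}, 24, 2023.

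\bibitem{lizhang} Y.~Li and G.~Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581, 2026.

\bibitem{lu} L.~Lu, P.~Jin, G.~Pang, Z.~Zhang, and G.~E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nature Machine Intelligence}, 3:218--229, 2021.

\bibitem{melchers} H.~A. Melchers, J.~H.~M. Prins, and M.~R.~A. Abdelmalik. Neural Green's operators for parametric partial differential equations. arXiv:2406.01857, 2024.

\bibitem{patel} D.~Patel, D.~Ray, M.~R.~A. Abdelmalik, T.~J.~R. Hughes, and A.~A. Oberai. Variationally mimetic operator networks. arXiv:2209.12871, 2022.

\bibitem{pw} B.~Peherstorfer and K.~Willcox. Data-driven operator inference for nonintrusive projection-based model reduction. \emph{Comput. Methods Appl. Mech. Engrg.}, 306:196--215, 2016.

\bibitem{priestley} W.~M. Priestley. A noncommutative Korovkin theorem. \emph{J. Approx. Theory}, 16:251--260, 1976.

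\bibitem{so} F.~Sch\"afer and H.~Owhadi. Sparse recovery of elliptic solvers from matrix-vector products. \emph{SIAM J. Sci. Comput.}, 46, 2024.

\bibitem{stinespring} W.~F. Stinespring. Positive functions on $C^*$-algebras. \emph{Proc. Amer. Math. Soc.}, 6:211--216, 1955.

\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
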